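# Theory of Memory-Bounded Continual Learning Against State-Aware Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Threat models for data poisoning in continual learning (CL) let the adversary read the learner's state. We ask whether this access makes a continual learner more fragile than joint training on the same poisoned data. We study multi-output linear regression whose $p$ weights have rank-one structure, under label perturbations of mean square $m$ per sample. Joint training has an error floor of order $m$. For a learner that carries $s\le p$ bits between tasks, we prove that the optimal floor is $\min\{1,mp/s\}$, up to logarithmic factors and a vanishing additive term, provided the model fits in memory. Thus, when $s=o(p)$, a vanishing perturbation holds the learner at trivial risk forever. The lower bound covers all learners, including those with private randomness. The amplification disappears if the attack has zero conditional mean or if the adversary cannot see the state. We prove the same trade-off for a nonlinear classifier, where matching joint training takes memory quadratic in the number of parameters.

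## 1 Introduction

A continual learner sees each task once and passes a summary on to the next. In regularization-based methods such as EWC (Kirkpatrick et al., 2017), the summary is a model and a curvature matrix. For clean linear regression, a suitable regularizer matches joint training (Zhao et al., 2024). Compressing the regularizer can cost accuracy (Li et al., 2025), and some task families need large memory regardless of the method (Chen et al., 2022).

Hu & Duan (2026) developed a theory of poisoning for this setting. They classify attacks by frequency, magnitude and pattern, and show that frequent attacks with a mean shift prevent convergence. They give the adversary access to the model state, and they regard manipulation along the learning trajectory as a weakness particular to CL. However, the attacks behind their impossibility theorem never consult the state, and they harm joint training as well. A constant offset of mean square $m$ raises the risk by only $m$. Their results therefore leave open whether a small attack can do large damage to a continual learner. This matters for the diagonal approximations that they suggest for saving memory.

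Existing memory bounds do not settle the matter. Memory–sample trade-offs on clean data show that small memory slows learning down (Raz, 2019; Dudeja & Hsu, 2024). Adaptive and white-box adversaries raise the memory needed for streaming and online learning (Kaplan et al., 2021; Ajtai et al., 2022; Peng & Rubinstein, 2023; see Woodruff & Zhou, 2026). PCA can need quadratic space on worst-case streams (Price & Xun, 2024). In these adversarial results, the adversary chooses the stream. Ours may only add a small perturbation to a Gaussian model that is easy to learn. For contaminated samples that are i.i.d., the evidence points the other way: robust PCA needs only nearly linear memory (Diakonikolas et al., 2023).

**Table 1.** Optimal error floor for a rank-one model with $p$ weights and $O(d)$ free parameters, under frequent label attacks with per-sample budget $m\le1$. Upper bounds carry an additive $O(1/d)$.

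| Pattern | State visible | Memory | Error floor |
|---|---|---|---|
| Shifted | Yes | $s$ bits, $\tilde\Omega(d)\le s\le p$ | $\tilde\Theta(\min\{1,mp/s\})$ (Thms. 3.1, 4.1) |
| Shifted | Yes | Unlimited | $\Theta(m)$ (Cor. 4.2) |
| Shifted | No | $\tilde O(d)$ bits | $\Theta(m)$ (Cor. 4.2) |
| Non-shifted | Yes | $\tilde O(d)$ bits | None (Thm. 4.1) |

We address two questions:

*(i) Is there an attack that barely affects joint training but defeats every continual learner with small memory?*

*(ii) How much memory does a given poisoning budget require?*

Our contributions are the following.

- *A limit for all memory-bounded learners.* Section 3 shows that a budget of order $s/p$ prevents learning for an unlimited number of tasks. The attack keeps the learner's state no more informative than one weak observation.
- *A matching defense.* Section 4 attains the lower bound up to a logarithm. The same defense shows that the amplification requires both a mean shift and access to the state.
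- *A nonlinear model.* Section 5 proves the trade-off for a single neuron whose features are poisoned and whose labels are untouched.

## 2 System Model and Problem Formulation

We first describe the tasks and the learner, and then the adversary. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.1 Continual Learning Model

Fix $k\ge2$, and set $q=d^{k-1}$ and $p=d^k$. We identify order-$k$ tensors of side $d$ with $d\times q$ matrices. The constants $c,C>0$ depend only on $k$, or on the link function in Section 5, and may change between lines. We assume that $d$ exceeds such a constant.

We use the multi-output linear model of Hu & Duan (2026, Assumption 4.2), with a structured ground truth.

**Assumption 2.1.** The ground truth is $w^*=u_1\otimes\cdots\otimes u_k$, where the $u_j$ are independent uniform unit vectors in $\mathbb R^d$. Task $t$ is $D_t=(X_t,Y_t)$ with
$$Y_t=X_tw^*+\varepsilon_t,$$
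where $\varepsilon_t$ has i.i.d. $N(0,\sigma^2)$ entries. The ground truth, the designs and the noise matrices are all independent. The designs satisfy
$$\mathbb E[X_t^\top X_t]=nI,\qquad \|X_t\|_{\rm op}\le\sigma\Lambda,\qquad \Lambda:=\frac{\sqrt d}{24k^2}.$$
The excess risk is $\mathcal R(w_t)=\mathbb E\|w_t-w^*\|^2$.

The zero model has risk $1$. The case $k=2$ is a rank-one adapter as in LoRA (E. Hu et al., 2022), and larger $k$ gives Kronecker-factored weights. The bound on $\|X_t\|_{\rm op}$ ensures that one task does not reveal $w^*$. It holds, for example, with one uniform sample from $\{\pm1\}^d$ per task and the constant noise level $\sigma=24k^2$.

**Definition 2.2.** An *$s$-bit learner* has a state $S_t\in\{0,1\}^s$, where $s\ge1$ and $S_0$ is independent of $w^*$ and the data. It computes $S_t$ from $t$, $S_{t-1}$, the received task and fresh private randomness. Its model $w_t$ is a function of $t$ and $S_t$.

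Computation and memory within a task are unrestricted. The definition covers any combination of regularization, replay and verification whose stored information fits in $s$ bits.

### 2.2 Data Poisoning Attack Model

The learner receives $(X_t,Y_t+\eta_t)$. As in Hu & Duan (2026), the budget holds in expectation:
$$\mathbb E\|\eta_t\|^2\le M=nm\quad\text{for every }t.$$
We call $m$ the budget. Erasing the signal outright costs $m=1$. The adversary knows $w^*$, the learning algorithm and the clean tasks so far. It may randomize and is computationally unbounded.

**Definition 2.3.** An attack is *state-aware* if $\eta_t$ may also depend on $S_0,\dots,S_{t-1}$. It is *state-blind* if it may not.

Let $\mathcal F_{t-1}$ be generated by $w^*$ and everything that precedes task $t$.

**Definition 2.4.** The *shift* of an attack is $\hat\eta_t=\mathbb E[\eta_t\mid\mathcal F_{t-1},D_t]$. Its *shifted budget* is $\hat m=\sup_t\mathbb E\|\hat\eta_t\|^2/n\le m$. The attack is *non-shifted* if $\hat m=0$.

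## 3 Fundamental Limits for Memory-Bounded Defenses

Our main result is that a state-aware adversary multiplies the effect of its budget by $p/s$.

**Theorem 3.1.** *Under Assumption 2.1, for every $s$-bit learner and every $m>0$, there is a state-aware attack with budget $m$ such that*
$$\mathcal R(w_t)\ \ge\ \Big(1-\frac2d\Big)\min\Big\{1,\ \frac{mp}{Cs}\Big\}\qquad\text{for all }t\ge1 .$$

For $k=2$, a budget of $\tilde O(1/d)$ therefore defeats every learner with $\tilde O(d)$ bits. This includes an adapter of polylogarithmic rank with a diagonal regularizer and diagonal task-to-task verification. For $k\ge3$, a vanishing budget suffices even if the learner stores a full Hessian in the $kd$ free parameters.

The proof is in Appendices A and B, and it has three steps. Let $G=\Lambda w^*+Z$ be one observation with standard Gaussian noise $Z$. It is too weak to reveal $w^*$.

1. We imagine generating every task from this same $G$. The learner can then never know more than $G$ does.
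2. The learner may remember part of $G$. Before each task we move $G$ to a nearby $G'$ that is independent of the state, at squared distance $O(s)$. We do this *without using $w^*$*, so no information is added.
3. The posterior of $w^*$ changes very slowly with $G$. We deduce that, even given both $w^*$ and the state, $G'$ is within squared Wasserstein distance $O(\Lambda^2s/p)$ of a fresh observation. An adversary can thus turn fresh tasks into the imagined ones with budget $O(s/p)$.

Reusing randomness against a small memory goes back to Nisan & Zuckerman (1996). The passage to a memoryless adversary is the argument of Derman & Strauch (1966). Transport and concentration inequalities have been used for information bounds (Polyanskiy & Wu, 2016) and for poisoning (Mahloujifar et al., 2019). Reusing $G$ unchanged would cost a budget of order $s/d$, which exceeds the signal as soon as the model fits in memory. The new ingredients are steps 2 and 3, which save a factor $p/d$.

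The budget in Theorem 3.1 is an average that includes the draw of $w^*$. The next result replaces it with a bound that always holds.

**Theorem 3.2.** *Under Assumption 2.1, for every $s$-bit learner and every horizon $T$, there is a state-aware attack $\eta_t=X_t\Delta_t$, with $X_t$ independent of $(w^*,\Delta_t)$, such that*
$$\|\Delta_t\|^2\le C\Big(\frac sp+\frac{\log(dT)}d\Big)\ \text{ always},\qquad \mathcal R(w_t)\ge1-\frac3d\ \text{ for all }t\le T .$$

The proof is in Appendix C. If $s=o(p)$, a perturbation that vanishes uniformly in $w^*$ blocks learning for any $e^{o(d)}$ number of tasks.

## 4 Column-Sketch Defense Against Frequent and Bounded Attacks

### 4.1 Design of the Column-Sketch Defense

Each received task gives the statistic $\Psi_t=X_t^\top(Y_t+\eta_t)/n$, whose conditional mean is $w^*$ in the absence of an attack. For an orthogonal design with $n$ samples, its running average is the regularized update of Hu & Duan (2026) with $H_t=(t-1)I$.

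Our defense keeps this average on only $r$ columns. These carry about an $r/q$ fraction of the signal energy, and an adversary has to pay that much to cancel them.

Let $\Psi^{(j)}$ be the $d\times q$ unfolding of $\Psi$ whose rows are indexed by mode $j$. Set
$$v=6p(1+m)(1+\sigma^2/n),\qquad T_0=\lceil pv\rceil .$$

**Algorithm 1** (Column-sketch defense)

1. Store a uniformly random set $J\subseteq[q]$ of size $r$ in the initial state.
2. For $t\le T_0$ and each $j\in[k]$, add the columns $J$ of $\Psi_t^{(j)}$ to a running sum $A_j$.
3. Let $\hat u_j$ be a top left singular vector of $A_j$, and let $\hat U=\hat u_1\otimes\cdots\otimes\hat u_k$. These are recomputed from the $A_j$ when needed.
4. For $T_0<t\le2T_0$, add $\langle\Psi_t,\hat U\rangle$ to a running sum $a$.
5. From then on, output $(a/T_0)\hat U$.

Every increment is rounded entrywise to a multiple of $1/p$. If an entry of a running sum exceeds $4dT_0\sqrt v$ in absolute value, the algorithm outputs $0$ permanently.

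### 4.2 Theoretical Analysis of the Column-Sketch Defense

**Theorem 4.1.** *Under Assumption 2.1, let $C\log d\le r\le q$. Algorithm 1 uses at most $Cdr\log v$ bits. For all $t\ge2T_0$ and every attack with budget $m$ and shifted budget $\hat m$:*

*(a) if the attack is state-aware, then $\mathcal R(w_t)\le C(\hat mq/r+1/d)$;*

*(b) if the attack is state-blind, then $\mathcal R(w_t)\le C(\hat m+1/d)$.*

The proof is in Appendix D. To combine the bounds, define the *optimal floor* as the infimum over learners of the supremum over attacks of $\limsup_t\mathcal R(w_t)$.

**Corollary 4.2.** *Let $m\le1$, $\sigma^2/n\le p$ and $Cd\log^2d\le s\le p$. The optimal floor $\mathcal R^*$ of $s$-bit learners against state-aware attacks satisfies*
$$c\min\Big\{1,\frac{mp}s\Big\}\ \le\ \mathcal R^*\ \le\ C\min\Big\{1,\frac{mp\log d}s\Big\}+\frac Cd .$$
*If attacks are state-blind, or if memory is unlimited, the optimal floor lies between $m/2$ and $C(m+1/d)$.*

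A learner can therefore match joint training in two ways. It can keep $\tilde O(p)$ bits in the open, or it can keep $\tilde O(d)$ bits out of the adversary's sight. In the second case its only randomness is the set $J$, which takes $O(\log^2d)$ bits.

## 5 Limits and Defense for a Nonlinear Classifier

The model above has many more weights than free parameters. We now show the same effect for one neuron with $d$ weights and $d$-dimensional samples.

**Assumption 5.1.** The ground truth $w^*$ is a uniform unit vector in $\mathbb R^d$. Each task has $n\le d$ fresh independent samples with $x\sim N(0,I)$ and
$$\mathbb P(y\mid x)=\tfrac12\big(1+y\,g(\langle w^*,x\rangle)\big),\qquad y=\pm1 .$$
The link $g:\mathbb R\to(-1,1)$ is smooth and even. For $\xi\sim N(0,1)$, we have $\mathbb Eg(\xi)=0$ and $b:=\mathbb E[\xi^2g(\xi)]>0$. The functions $h_y=\log(1+yg)$ satisfy $|h_y''|\le\beta:=1/200$. The adversary perturbs only the features, with $\mathbb E\|\eta_t\|^2\le nm$. The learner outputs a unit vector, and $\mathcal R(w_t)=1-\mathbb E\langle w_t,w^*\rangle^2$.

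An example is $g(z)=(e^{-1/2}-\cos z)/400$. A random guess has risk $1-1/d$.

**Theorem 5.2.** *Under Assumption 5.1, the following hold.*

*(a) For every $s$-bit learner and every $m>0$, some state-aware attack with budget $m$ gives*
$$\mathcal R(w_t)\ge\Big(1-\frac2d\Big)\min\Big\{1,\frac{md^2}{Cs}\Big\}\qquad\text{for all }t\ge1 .$$

*(b) Let $m\le1$ and $C\log d\le r\le d$. After $d^{O(1)}$ tasks, a learner with $Cdr\log d$ bits has risk at most $C(md/r+1/d)$ against state-aware attacks, and at most $C(m+1/d)$ against state-blind attacks.*

The proof is in Appendix E. A sample has length about $\sqrt d$. Moving each sample by $\tilde O(1/\sqrt d)$ in root mean square defeats every learner with $\tilde O(d)$ bits, while a learner that stores a $d\times d$ matrix has risk $\tilde O(1/d)$. In this model, cutting storage from quadratic to linear reduces the tolerable budget by a factor of nearly $d$, however the cut is made.

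## 6 Conclusion

Continual learners with small memory have a vulnerability that joint training lacks. In the models studied here, a shifted attack that reads the state is amplified by $p/s$ or $d^2/s$, and these factors are optimal up to a logarithm. The results are information-theoretic, and we report no experiments. Our attack knows $w^*$ and is not claimed to be efficient. Removing the logarithm, finding efficient attacks, and determining the trade-off for non-shifted feature attacks remain open.

## References

- Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D., and Zhou, S. The white-box adversarial data stream model. *PODS*, 2022.
- Bakry, D. and Émery, M. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- Bobkov, S. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. *FOCS*, 2022.
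- Derman, C. and Strauch, R. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- Diakonikolas, I., Kane, D., Pensia, A., and Pittas, T. Nearly-linear time and streaming algorithms for outlier-robust PCA. *ICML*, 2023.
- Dudeja, R. and Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- Hu, E. et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- Hu, Y. and Duan, L. Theory of continual learning against data poisoning attacks. *ICML*, 2026. arXiv:2606.29841.
- Kaplan, H., Mansour, Y., Nissim, K., and Stemmer, U. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.
- Kirkpatrick, J. et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- Li, H., Wu, J., and Braverman, V. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
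- Mahloujifar, S., Diochnos, D., and Mahmoody, M. The curse of concentration in robust learning. *AAAI*, 2019.
- Marton, K. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.
- Nisan, N. and Zuckerman, D. Randomness is linear in space. *JCSS*, 1996.
- Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- Price, E. and Xun, Z. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.
- Raz, R. Fast learning requires good memory. *J. ACM*, 2019.
- Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
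- Woodruff, D. and Zhou, S. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432, 2026.
- Zhao, X., Wang, H., Huang, W., and Lin, W. A statistical theory of regularization-based continual learning. *ICML*, 2024.

## A Construction of the Attack

### A.1 Standard Inequalities

We use two published results.

**Transport inequality** (Talagrand, 1996; Bobkov & Ledoux, 2000). Let $\lambda$ have density proportional to $e^{-V}$ on a convex subset of $\mathbb R^N$, with $\nabla^2V\succeq I/2$ there. Then every probability measure $\nu$ satisfies
$$W_2^2(\nu,\lambda)\le4\,\mathrm{KL}(\nu\|\lambda).\tag{1}$$

**Curvature criterion** (Bakry & Émery, 1985). Let $\pi\propto e^\psi$ on a product of unit spheres in $\mathbb R^d$, with $d\ge8$. Suppose the Riemannian Hessian of $\psi$ has norm at most $d/4$. Since the Ricci curvature is $d-2$, the weighted curvature is at least $d/2$. Hence
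$$\mathrm{Var}_\pi f\le\frac2d\,\mathbb E_\pi\|\nabla f\|^2,\qquad \mathrm{KL}(\nu\|\pi)\le\frac1d\,\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2.\tag{2}$$
Both bounds remain true with Euclidean gradients, which are at least as long as Riemannian ones.

### A.2 Refreshing an Observation

Let $\rho$ be the law of $w^*$.

**Definition A.1.** A *reference experiment* consists of laws $P_w$ on $\mathbb R^N$, a convex set $\mathcal K$ with $P_w(\mathcal K)=\zeta>0$ for all $w$, and maps $\mathsf D_t$. Draw $w\sim\rho$ and then $G\sim P_w(\cdot\mid\mathcal K)$. Let $\mu$ be the law of $G$, and let $\pi_G$ be the law of $w$ given $G$. We require three properties.

- **(A)** The law $\mu$ and every $P_w$ satisfy (1).
- **(B)** For some $\theta>0$, we have $\mathrm{KL}(\pi_G\|\pi_{G'})\le\theta\|G-G'\|^2$ for all $G,G'\in\mathcal K$.
- **(C)** There is a random seed $\omega_t$, whose law does not depend on $w$, with the following property. If $\tilde G\sim P_w$ is independent of $\omega_t$, then $\mathsf D_t(\tilde G,\omega_t)$ has the law of clean task $t$ given $w^*=w$.

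**Lemma A.2.** *Let $S$ take at most $2^s$ values and be conditionally independent of $w$ given $G$. One can generate $G'$ from $(G,S)$ and independent randomness so that its conditional law $Q_{w,S}$ given $(w,S)$ satisfies*
$$\mathbb E\,W_2^2(Q_{w,S},P_w)\le16\theta s+4\log(1/\zeta).$$

*Proof.* Let $\nu_a$ be the law of $G$ given $S=a$. The quantity $\mathbb E\,\mathrm{KL}(\nu_S\|\mu)$ is the mutual information of $G$ and $S$, so it is at most $s$. Given $S=a$ and $G$, draw $G'$ from an optimal coupling of $\nu_a$ and $\mu$. Then $G'\sim\mu$ is independent of $S$, and (A) gives $\mathbb E\|G-G'\|^2\le4s$.

Let $\Gamma$ be the law of $(S,G,G')$. Consider two laws for $(S,G,G',w)$:
$$\mathbb P=\Gamma(da,dG,dG')\,\pi_G(dw),\qquad \mathbb P'=\Gamma(da,dG,dG')\,\pi_{G'}(dw).\tag{3}$$
The first is the true law, because $(S,G')$ is conditionally independent of $w$ given $G$. By (B),
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E\,\mathrm{KL}(\pi_G\|\pi_{G'})\le4\theta s .$$
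Under $\mathbb P'$, the triple $(S,w,G')$ has law
$$\mathbb P(S=a)\,\mu(dG')\,\pi_{G'}(dw)=\mathbb P(S=a)\,\rho(dw)\,P_w(dG'\mid\mathcal K).\tag{4}$$
Discard $G$ and apply the chain rule, conditioning on $(w,S)$. This gives
$$\mathbb E\,\mathrm{KL}\big(Q_{w,S}\,\|\,P_w(\cdot\mid\mathcal K)\big)\le4\theta s .$$
Since $Q_{w,S}$ is supported on $\mathcal K$, replacing $P_w(\cdot\mid\mathcal K)$ by $P_w$ adds exactly $\log(1/\zeta)$. Property (A) for $P_w$ finishes the proof. ∎

### A.3 From the Virtual Run to an Attack

Fix a learner. In the *virtual run*, draw $(w,G)$ once, as in Definition A.1, and start the learner in its usual initial state $\bar S_0$. At time $t$, generate $G_t'$ from $(G,\bar S_{t-1})$ by some chosen rule and fresh randomness. Give the learner the task $\mathsf D_t(G'_t,\omega_t)$ with a fresh seed, and call its next state $\bar S_t$.

No step uses $w$. Hence $\bar S_t$ is conditionally independent of $w$ given $G$, for every $t$. Let $Q^t_{w,a}$ be the law of $G_t'$ given $w$ and $\bar S_{t-1}=a$. Choose a coupling of $P_w$ and $Q^t_{w,a}$, measurably in $w$. Optimal couplings for continuous costs admit such a choice (Villani, 2009, Corollary 5.22).

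In the *real run*, the adversary sees $w^*=w$, the state $S_{t-1}=a$ and the clean task $D_t$. It acts as follows.

1. It draws $(\tilde G_t,\omega_t)$ from $P_w\otimes\mathrm{law}(\omega_t)$ conditioned on $\mathsf D_t(\tilde G_t,\omega_t)=D_t$.
2. It draws $G_t'$ given $\tilde G_t$ from the chosen coupling.
3. It gives the learner $\mathsf D_t(G_t',\omega_t)$.

**Lemma A.3.** *For every $t$, the pair $(w^*,S_t)$ has the same law as $(w,\bar S_t)$. In the real run, $(\tilde G_t,G_t')$ follows the chosen coupling given $(w^*,S_{t-1})$, and $\omega_t$ is independent of $(\mathcal F_{t-1},\tilde G_t,G_t')$.*

*Proof.* Given $w^*$, the clean task is independent of the past. By (C), the pair in step 1 therefore has law $P_w\otimes\mathrm{law}(\omega_t)$ given $\mathcal F_{t-1}$. Step 2 does not use $\omega_t$, which proves the second sentence. In particular, given $(w,a)$, the pair $(G_t',\omega_t)$ has law $Q^t_{w,a}\otimes\mathrm{law}(\omega_t)$ in both runs. The law of the next state given $(w,a)$ is thus the same in both runs, and the first sentence follows by induction. ∎

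## B Proof of Theorem 3.1

Let $\|G\|_{\rm inj}$ be the maximum of $\langle G,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors. Take
$$P_w=N(\Lambda w,I_p),\qquad \mathcal K=\{G:\|G\|_{\rm inj}\le2k\sqrt d\}.$$

By rotation invariance, $\zeta=P_w(\mathcal K)$ does not depend on $w$. Unit vectors satisfy $\|\bigotimes_ju_j-\bigotimes_ju_j'\|^2\le\sum_j\|u_j-u_j'\|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\|Z\|_{\rm inj}\le k\sqrt d$ for a standard Gaussian tensor $Z$. Since $\Lambda\le\sqrt d$, Gaussian concentration gives $\zeta\ge1-e^{-d/2}$.

Define $\Phi(G)=\log\int e^{\Lambda\langle G,w\rangle}\rho(dw)$. As $\|w\|=1$, we have
$$\pi_G(dw)=e^{\Lambda\langle G,w\rangle-\Phi(G)}\rho(dw),\qquad \mu(dG)\propto\mathbf 1_{\mathcal K}(G)\,e^{-\|G\|^2/2+\Phi(G)}dG .$$
The first formula also defines $\pi_G$ outside $\mathcal K$.

**Lemma B.1.** *Let $\theta=2^kk!\,\Lambda^2/p$. For every $G\in3\mathcal K$,*
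$$\nabla^2\Phi(G)\preceq\theta I\qquad\text{and}\qquad\|\mathbb E_{\pi_G}w\|^2\le2/d .$$

*Proof.* Regard $\pi_G$ as a law on $(u_1,\dots,u_k)$, with potential $\psi=\Lambda\langle G,\bigotimes_ju_j\rangle$. In a tangent direction $(e_1,\dots,e_k)$, the Riemannian Hessian of $\psi$ is at most, in absolute value,
$$\Lambda\|G\|_{\rm inj}\Big(\sum_{i\ne j}\|e_i\|\|e_j\|+\sum_j\|e_j\|^2\Big)\le k\Lambda\|G\|_{\rm inj}\sum_j\|e_j\|^2\le\frac d4\sum_j\|e_j\|^2 .$$
So (2) applies.

For $L\subseteq[k]$ of size $l\ge1$, let $f=\langle A,\bigotimes_{j\in L}u_j\rangle$. We claim that
$$\mathrm{Var}f\le l!\,(2/d)^l\|A\|^2.\tag{5}$$
First note that $\mathbb Ef=0$ when $l<k$. Indeed, negating one factor in $L$ and one outside $L$ preserves $\pi_G$ and negates $f$.

The case $l=1$ of (5) follows from (2). For $l>1$, each partial derivative of $f$ is a form of order $l-1$, given by a slice of $A$, and it has mean zero. The squared norms of all these slices sum to $l\|A\|^2$. By induction, $\mathbb E\|\nabla f\|^2\le l!\,(2/d)^{l-1}\|A\|^2$, and (2) gives (5).

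Since $\nabla^2\Phi=\Lambda^2\mathrm{Cov}_{\pi_G}(w)$, the case $l=k$ proves the first bound. The case $l=1$ gives $\mathbb Eu_ju_j^\top\preceq2I/d$. With an independent copy $(u_j')$,
$$\|\mathbb E_{\pi_G}w\|^2=\mathbb E\prod_j\langle u_j,u_j'\rangle\le\big(\mathbb E\langle u_1,u_1'\rangle^2\;\mathbb E\langle u_2,u_2'\rangle^2\big)^{1/2}\le\frac2d .\qquad∎$$

We now verify Definition A.1.

- **(A)** Since $\theta\le1/2$, the potential of $\mu$ has Hessian at least $I/2$ on $\mathcal K$. The same is true of each $P_w$.
- **(B)** We have $\mathrm{KL}(\pi_G\|\pi_{G'})=\Phi(G')-\Phi(G)-\langle\nabla\Phi(G),G'-G\rangle\le\theta\|G-G'\|^2$.
- **(C)** Let $\omega_t=(X_t,\Xi_t)$, where $\Xi_t$ is an independent standard Gaussian matrix. Set
$$\mathsf D_t(G,\omega_t)=\Big(X_t,\ X_tG/\Lambda+\big(\sigma^2I-X_tX_t^\top/\Lambda^2\big)^{1/2}\,\Xi_t\Big).$$
The square root exists by Assumption 2.1. If $G\sim P_w$, the labels equal $X_tw$ plus i.i.d. $N(0,\sigma^2)$ noise.

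Run the attack of Appendix A.3, using Lemma A.2 at each time and $W_2$-optimal couplings. It leaves the features unchanged and adds $\eta_t=X_t\Delta_t$ to the labels, where $\Delta_t=(G_t'-\tilde G_t)/\Lambda$. By Lemmas A.2 and A.3,
$$\frac{\mathbb E\|\eta_t\|^2}n=\mathbb E\|\Delta_t\|^2\le\frac{16\theta s+4\log(1/\zeta)}{\Lambda^2}\le\frac{Cs}p .$$

In the virtual run, the model is conditionally independent of $w$ given $G$. Its risk is therefore at least $1-\mathbb E\|\mathbb E_{\pi_G}w\|^2\ge1-2/d$. By Lemma A.3, the risk in the real run is the same.

Finally, the adversary tosses one independent coin at the start. It runs this attack with probability $\min\{1,mp/(Cs)\}$ and otherwise does nothing. This meets the budget $m$ and proves the theorem. ∎

## C Proof of Theorem 3.2

We keep the reference experiment of Appendix B and change the couplings. Put $h=\log(20dT)$ and $\delta=e^{-h}$. The following lemma uses the concentration argument of Marton (1996).

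**Lemma C.1.** *Let $\lambda$ satisfy (1). Suppose a probability measure $\nu$ has a part $\nu'\le\nu$, of mass $1-\alpha$, with $\nu'\le e^K\lambda$ for some $K\ge0$. Then $\nu$ and $\lambda$ can be coupled so that the distance exceeds $R=4\sqrt{K+h}$ with probability at most $\alpha+\delta$.*

*Proof.* Apply (1) to $\lambda$ conditioned on each of two sets $A$ and $B$. The triangle inequality gives
$$\mathrm{dist}(A,B)\le2\sqrt{\log(1/\lambda(A))}+2\sqrt{\log(1/\lambda(B))}.$$
Let $A$ be closed, and let $A^R$ be its closed $R$-neighborhood. If $\nu'(A)>\delta$, then $\lambda(A)>e^{-K-h}$. Taking $B$ to be the complement of $A^R$ then forces $\lambda(A^R)\ge1-\delta$. In every case, therefore, $\nu(A)\le\lambda(A^R)+\alpha+\delta$. By the theorem of Strassen (1965), this inequality for all closed $A$ is equivalent to the existence of the coupling. ∎

Fix a time $t$ in the virtual run, and write $S=\bar S_{t-1}$.

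*Step 1: the refreshing rule.* If $\mathbb P(S=a)\ge2^{-s}\delta$, then $\nu_a\le e^{s+h}\mu$. For these states, couple $\nu_a$ and $\mu$ by Lemma C.1. The other states have total probability at most $\delta$, and we use any coupling for them. Then $G'\sim\mu$ is independent of $S$, and
$$\mathbb P\big(\|G-G'\|^2>16(s+2h)\big)\le2\delta .$$

*Step 2: comparing posteriors.* The segment from $G'$ to $2G-G'$ lies in $3\mathcal K$. Lemma B.1 gives
$$\mathbb E_{\pi_G}\frac{d\pi_G}{d\pi_{G'}}=e^{\Phi(2G-G')-2\Phi(G)+\Phi(G')}\le e^{\theta\|G-G'\|^2}.$$
Set $K_0=16\theta(s+2h)+h$ and $\mathcal E=\{(d\pi_G/d\pi_{G'})(w)\le e^{K_0}\}$. Step 1 and Markov's inequality give $\mathbb P(\mathcal E^c)\le3\delta$. On $\mathcal E$, the laws in (3) satisfy $\mathbb P\le e^{K_0}\mathbb P'$.

*Step 3: the adversary's coupling.* Let $\ell(w,a)=\mathbb P(S=a\mid w)/\mathbb P(S=a)$. Then $\mathbb P(\ell(w,S)<\delta)\le\delta$. When $\ell(w,a)\ge\delta$, Step 2 and (4) give
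$$\mathbb P(\mathcal E,\,G'\in\cdot\mid w,S=a)\le\frac{e^{K_0}}{\zeta\,\ell(w,a)}P_w\le e^{K_0+h+1}P_w .$$
The left side is a part of $Q^t_{w,a}$. Apply Lemma C.1 with $K=K_0+h+1$, and average over $(w,S)$. The resulting couplings satisfy $\mathbb P(\|G'-\tilde G\|>R)\le5\delta$, where $R^2\le C(\theta s+h)$.

For measurability, replace them by optimal couplings for the continuous cost $\min\{1,(\|G'-\tilde G\|/R-1)_+\}$. The same probability bound then holds with $2R$ in place of $R$.

*Step 4: enforcing the cap.* By Lemma A.3, in the real run $\|\Delta_t\|^2$ exceeds $4R^2/\Lambda^2\le C(s/p+h/d)$ with probability at most $5\delta$ at each time. At the first time this would happen, the adversary sets $\Delta_t=0$ and stops attacking for good. The design $X_t$ remains independent of $(w^*,\Delta_t)$.

The stopped and unstopped runs agree up to time $T$ except with probability $5T\delta$. Projecting the model onto the unit ball cannot increase its loss, and it bounds the loss by $4$. So the risk under the stopped attack is at least $1-2/d-20T\delta=1-3/d$. ∎

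## D Missing Details from Section 4

### D.1 Proof of Theorem 4.1

The state consists of $J$, an overflow flag and $kdr+1$ numbers of $O(\log v)$ bits each. This gives the memory bound.

*Error of an average.* By Assumption 2.1,
$$\mathbb E\|\Psi_t\|^2\le\frac3{n^2}\,\mathbb E\big[\|X_t^\top X_tw^*\|^2+\|X_t^\top\varepsilon_t\|^2+\|X_t^\top\eta_t\|^2\big]\le\frac{3\sigma^2}n(d+p+dm)\le v .$$
Let
$$B_t=\mathbb E[\Psi_t\mid\mathcal F_{t-1}]-w^*=\mathbb E[X_t^\top\hat\eta_t\mid\mathcal F_{t-1}]/n .$$
Every $A$ with $\|A\|=1$ has $\mathbb E\|X_tA\|^2=n$. Cauchy–Schwarz thus gives $\langle B_t,A\rangle^2\le\mathbb E[\|\hat\eta_t\|^2\mid\mathcal F_{t-1}]/n$. Maximizing over $A$ yields $\mathbb E\|B_t\|^2\le\hat m$.

Let $E_1$ and $E_2$ be the averages of $\Psi_t-w^*$ over the first and second blocks of $T_0$ tasks. The terms $\Psi_t-w^*-B_t$ are martingale differences with second moments at most $v$. Hence
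$$\mathbb E\|E_i\|^2\le2\hat m+2v/T_0\le2\hat m+2/p,\qquad i=1,2.\tag{6}$$

*Overflow.* Every stored entry is at most $\sum_{t\le2T_0}(\|\Psi_t\|+1)$ in absolute value. This sum has mean at most $4T_0\sqrt v$, so overflow has probability at most $1/d$.

*Signal in the chosen columns.* The $j$th unfolding of $w^*$ is $u_jz^\top$, where $z=\bigotimes_{l\ne j}u_l$. Write each $u_l$ as a normalized Gaussian vector. With probability $1-Ce^{-cd}$, at least half the coordinates of every $u_l$ then have square at least $1/(8d)$. On this event, at least a $2^{1-k}$ fraction of the coordinates of $z$ have square at least $8^{1-k}/q$.

The set $J$ is independent of $w^*$. By Hoeffding's inequality for sampling without replacement, it contains at least $2^{-k}r$ of these coordinates, except with probability $e^{-cr}$. Since $r\ge C\log d$, we have
$$\|z_J\|^2\ge cr/q\quad\text{for every }j,\tag{7}$$
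except with probability $C/d$.

*Estimating the factors.* Suppose that (7) holds and there is no overflow. Then $A_j/T_0=u_jz_J^\top+F_j$. Here $F_j$ is the submatrix $(E_1^{(j)})_J$ plus a rounding error of squared norm at most $dr/p^2\le1/p$.

The second singular value of $A_j/T_0$ is at most $\|F_j\|$. Multiplying by $I-\hat u_j\hat u_j^\top$ and taking operator norms gives $\|(I-\hat u_j\hat u_j^\top)u_j\|\,\|z_J\|\le2\|F_j\|$. Therefore
$$1-\langle\hat u_j,u_j\rangle^2\le C\,\frac qr\Big(\|(E_1^{(j)})_J\|^2+\frac1p\Big).\tag{8}$$

*The final loss.* Without overflow, the loss equals
$$1-\prod_j\langle\hat u_j,u_j\rangle^2+\big(a/T_0-\langle\hat U,w^*\rangle\big)^2 .$$
The first difference is at most $\min\{1,\sum_j(1-\langle\hat u_j,u_j\rangle^2)\}$. The last term is at most $2\|E_2\|^2+2/p^2$. With overflow, the loss is $1$. Since $q/p=1/d$, we obtain
$$\mathcal R(w_t)\le C\,\frac qr\sum_j\mathbb E\|(E_1^{(j)})_J\|^2+C\hat m+\frac Cd .$$

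For (a), bound each term of the sum by $\mathbb E\|E_1\|^2$ and use (6). For (b), the pair consisting of $w^*$ and the poisoned stream is independent of $J$. Each term then equals $(r/q)\,\mathbb E\|E_1\|^2$, and (6) applies again. ∎

### D.2 Proof of Corollary 4.2

The hypotheses give $\log v\le C\log d$. The upper bounds follow from Theorem 4.1 with $r=\lfloor s/(Cd\log d)\rfloor$, or with $r=q$ for unlimited memory, and from the option of outputting $0$. The first lower bound is Theorem 3.1.

For the last lower bound, draw a unit vector $u_1'$ uniformly subject to $\langle u_1,u_1'\rangle=1-m/2$. Put $w'=u_1'\otimes u_2\otimes\cdots\otimes u_k$. The attack $\eta_t=X_t(w'-w^*)$ is state-blind and has budget $m$. The poisoned stream depends on $w^*$ only through $w'$. By symmetry, $\mathbb E[w^*\mid w']=(1-m/2)w'$. Every estimator therefore has risk at least $1-(1-m/2)^2\ge m/2$. ∎

## E Proof of Theorem 5.2

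### E.1 Lower Bound

The label $y$ is uniform. Given $y$, the feature vector has density $e^{h_y(\langle w,x\rangle)}$ with respect to $N(0,I)$.

Fix labels $y_1,\dots,y_{2d}$, with $d$ of each sign. Let $P_w$ be the law of the $2d\times d$ matrix $G$ whose rows $x_i$ are drawn independently from these conditional laws. Its density with respect to the standard Gaussian is $e^{\psi_G(w)}$, where
$$\psi_G(w)=\sum_ih_{y_i}(\langle x_i,w\rangle).$$
The potential of $P_w$ has Hessian at least $(1-\beta)I$.

Take $\mathcal K=\{G:\|G\|_{\rm op}\le5\sqrt d\}$. By rotation invariance, $\zeta=P_w(\mathcal K)$ does not depend on $w$. The matrix $G(I-ww^\top)$ is standard Gaussian on $w^\perp$, so its operator norm is at most $3\sqrt d$ with probability $1-e^{-cd}$. The entries of $Gw$ are independent, centered and sub-Gaussian, with variance at most $1/(1-\beta)$. So $\|Gw\|\le2\sqrt d$ with probability $1-e^{-cd}$. Hence $\zeta\ge1-2e^{-cd}$.

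*Posterior bounds.* Let $G\in\mathcal K$, and put $a_G(w)=\big(h'_{y_i}(\langle x_i,w\rangle)\big)_{i\le2d}$. Then $\nabla\psi_G=G^\top a_G$. Since $h_y'(0)=0$, we have $\|a_G(w)\|\le\beta\|Gw\|$.

The spherical Hessian of $\psi_G$ is the tangential restriction of $\nabla^2\psi_G-\langle\nabla\psi_G,w\rangle I$. Its norm is at most $2\beta\|G\|_{\rm op}^2\le d/4$. So (2) applies to $\pi_G\propto e^{\psi_G}$.

The law $\pi_G$ is even. The maps $w$ and $a_G(w)$ are odd, and $a_G$ is $5\beta\sqrt d$-Lipschitz. The variance bound in (2) therefore gives
$$\mathbb E_{\pi_G}ww^\top\preceq\frac2dI,\qquad \mathbb E_{\pi_G}a_Ga_G^\top\preceq50\beta^2I.\tag{9}$$

*Property (A).* Let $\Phi(G)=\log\int e^{\psi_G}d\rho$. Its second derivative in a direction $\Delta$, with rows $\Delta_i$, is
$$\mathbb E_{\pi_G}\sum_ih_{y_i}''(\langle x_i,w\rangle)\langle\Delta_i,w\rangle^2+\mathrm{Var}_{\pi_G}(a_G^\top\Delta w).$$
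By (9), this is at most
$$(\beta+25\beta^2d)\,\mathbb E_{\pi_G}\|\Delta w\|^2\le\tfrac12\|\Delta\|^2 .$$
Thus $\mu\propto\mathbf 1_{\mathcal K}\,e^{-\|G\|^2/2+\Phi}$ satisfies (1), as does each $P_w$.

*Property (B).* Let $G,G'\in\mathcal K$ and $\Delta=G-G'$. Then
$$\nabla\psi_G-\nabla\psi_{G'}=\Delta^\top a_G+G'^\top(a_G-a_{G'}),\qquad\|a_G-a_{G'}\|\le\beta\|\Delta w\| .$$
By (9), each of the two terms has second moment at most $50\beta^2\|\Delta\|^2$ under $\pi_G$. The entropy bound in (2) gives $\mathrm{KL}(\pi_G\|\pi_{G'})\le200\beta^2\|\Delta\|^2/d$. So (B) holds with $\theta=1/d$.

*Property (C).* The seed $\omega_t$ consists of $n$ independent uniform labels and $n$ distinct row indices, chosen uniformly among rows with those labels. This is possible because $n\le d$. Let $\mathsf D_t(G,\omega_t)$ be the selected rows with their labels. If $G\sim P_w$, this is a clean task.

The attack of Appendix A.3 now changes only features. Each selected index is uniform on $[2d]$, so Lemmas A.2 and A.3 give
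$$\frac{\mathbb E\|\eta_t\|^2}n=\frac{\mathbb E\|G_t'-\tilde G_t\|^2}{2d}\le\frac{16s/d+4\log(1/\zeta)}{2d}\le\frac{Cs}{d^2}.$$
In the virtual run, (9) bounds the expected squared overlap of the model with $w$ by $2/d$. Lemma A.3 transfers this bound to the real run. Attacking with probability $\min\{1,md^2/(Cs)\}$ proves (a). ∎

### E.2 Upper Bound

Write $\tilde x^i=x^i+\eta^i$ for the received features of task $t$, and set
$$\Psi_t=\frac1{nb}\sum_{i=1}^ny^i\,\tilde x^i(\tilde x^i)^\top .$$
Without an attack, its conditional mean is $w^*w^{*\top}$. Run steps 1–3 of Algorithm 1 with $k=2$, $q=d$, $p=d^2$ and $v=Cd^6$. Output $\hat u_1$, or any unit vector after an overflow. This uses $O(dr\log d)$ bits.

Split $\Psi_t=\Psi_t'+\Psi_t''$, where
$$\Psi_t'=\frac1{nb}\sum_iy^i\Big[x^i(x^i)^\top+\big(\eta^i(x^i)^\top+x^i(\eta^i)^\top\big)\mathbf 1\{\|x^i\|\le d^3\}\Big].$$
Since $m\le1$, we have $\mathbb E\|\Psi_t'\|^2\le Cd^6$. Every $A$ with $\|A\|=1$ has $\mathbb E\|Ax\|^2=1$, so Cauchy–Schwarz gives
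$$\mathbb E\big\|\mathbb E[\Psi_t'\mid\mathcal F_{t-1}]-w^*w^{*\top}\big\|^2\le4m/b^2 .$$
Also $\mathbb E[\|x\|^2\mathbf 1\{\|x\|>d^3\}]\le3d^{-4}$, which gives $\mathbb E\|\Psi_t''\|\le C(m+d^{-2})$.

Let $E'$ and $E''$ be the averages of $\Psi_t'-w^*w^{*\top}$ and $\Psi_t''$ over the first $T_0$ tasks. As in (6),
$$\mathbb E\|E'\|^2\le C(m+d^{-2}),\qquad\mathbb E\|E''\|\le C(m+d^{-2}).$$

The overflow bound of Appendix D.1 needs only $\mathbb E\|\Psi_t\|\le\sqrt v$, which holds here. Bound (7) holds with $z=w^*$. Apply (8), and use $\min\{1,\alpha^2\}\le\alpha$ for the contribution of $E''$. This gives
$$\mathcal R(w_t)\le C\,\frac dr\,\mathbb E\|E'_J\|^2+C\sqrt{\frac dr}\;\mathbb E\|E''_J\|+\frac Cd .$$
For any attack, the right side is at most $C(md/r+1/d)$.

For a state-blind attack, $J$ is independent of $(E',E'')$. Then $\mathbb E\|E'_J\|^2=(r/d)\,\mathbb E\|E'\|^2$ and $\mathbb E\|E''_J\|\le\sqrt{r/d}\;\mathbb E\|E''\|$. The right side is therefore at most $C(m+1/d)$. ∎
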